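# Route capacities in traffic assignment: compact reformulations, lower bounds and demand adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the traffic assignment problem with route capacities, used by Dempe and Zemkoho as the lower level of the bilevel demand adjustment problem, and ask whether its route variables can be eliminated. Suppose that the routes of each origin-destination pair are the paths of an acyclic subnetwork and have a common capacity. We construct one linear system, of size polynomial in the size of the network and in $1/\varepsilon$, which admits every feasible pair of demands and link flows, and only pairs that are feasible once the capacities are multiplied by $1+\varepsilon$. We also prove, without complexity assumptions, that in such a result one cannot take $\varepsilon=0$, make the dependence on $1/\varepsilon$ subpolynomial, or admit all simple paths of a network with cycles. Finally, for the above route sets, strongly increasing link costs and a Lipschitz upper level objective, we obtain a KKT reformulation of polynomial size whose global solutions solve the demand adjustment problem up to an error $O(\sqrt\varepsilon)$.

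**Keywords:** Bilevel programming, Demand adjustment problem, Route capacities, Extended formulations, Zonotopes.

**AMS subject classifications:** 90B20, 90C35, 90C05, 52B12.

## 1 Introduction

The demand adjustment problem (DAP) is a bilevel program in which the leader estimates an origin-destination (O-D) matrix from traffic counts, while the road users settle in an equilibrium. Dempe and Zemkoho [8, Section 5] study it under the assumption that every route has a limited capacity. This gives the boundedness needed in their analysis of the optimal value function, and leads to optimality conditions with variables and multipliers indexed by the routes. They identify the coupling of route flows and link flows as a main difficulty of the model.

The objective functions of both levels involve only demands and link flows, whereas the number of routes is typically exponential in the number of links. Without capacities, flow conservation equations replace the route variables. It is therefore natural to ask: *can the route variables still be eliminated when the routes have capacities, say one and the same capacity?* We are not aware of earlier work on this question. The closest result we know comes from mechanism design. For pairs of parallel links in series and equal capacities, the feasible demands and link flows form an affine copy of the polytope of Chow parameters. Gopalan, Nisan and Roughgarden [12] showed that testing membership in this polytope is #P-hard.

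We show that the answer is nevertheless positive if the capacities may be exceeded by a factor $1+\varepsilon$. This holds when the routes of each O-D pair are the paths of an acyclic subnetwork, as are the efficient paths of Dial [9], and their capacities are equal or of product form. A single linear system serves all demands and all link costs, and the link flows are reproduced exactly. It also handles separable convex costs of the route flows approximately, a task which Akamatsu [1] solved exactly for the entropy.

The idea of rounding numbers of paths geometrically comes from the approximate counting algorithms of Štefankovič, Vempala and Vigoda [19] and Mihalák, Šrámek and Widmayer [16], which treat one cost vector at a time. The passage from dynamic programs to linear systems goes back to Martin, Rardin and Campbell [15]. Approximation by sampling [3, 6] does not give our result. Its error is proportional to the total capacity of all routes, which may exceed the demand by an exponential factor.

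We then establish three limits for linear reformulations. An exact one has size $2^{\Omega(m/\log m)}$, with $m=\lceil\ln\pi/\ln(\alpha+1)\rceil$, on every acyclic network with $\alpha$ links whose $\pi$ paths between an O-D pair are all routes, whatever their positive capacities. If the size is to be polynomial in $\alpha$, it must grow like a positive power of $1/\varepsilon$, already for series-parallel networks with unit capacities. If all simple paths of a network with cycles are routes, even an exponentially large tolerance may not suffice. The proofs rest on the theory of extended formulations begun by Yannakakis [20] and Fiorini et al. [10].

Section 2 presents the model and the three results quoted from that theory. The reformulation is constructed in Section 3 and the lower bounds are proven in Section 4. In Section 5 we return to the DAP.

## 2 Background material

We follow the notation of [8]. The network has $\alpha$ directed links, parallel links being allowed, and $\omega$ O-D pairs. Each pair $w$ consists of two distinct nodes and has a nonempty set $\mathcal P_w$ of routes, which are simple paths. The O-D-route and link-route incidence matrices are $\Lambda$ and $\Delta$, and each route $p$ has a capacity $c_p>0$. For a demand $d\in\mathbb R^\omega$, the feasible route flows and link flows are
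$$Q(d)=\{q\mid 0\le q\le c,\ \Lambda q=d\},\qquad V(d)=\{\Delta q\mid q\in Q(d)\}.$$
For continuous positive link costs $t_a$, the traffic assignment problem in the form of Beckmann, McGuire and Winsten [2] is to
$$\text{minimize } f(v)=\sum_a\int_0^{v_a}t_a(s)\,ds\quad\text{subject to } v\in V(d).\tag{1}$$
Its optimal value is $\varphi(d)$ and its solution set is $\Psi(d)$.

Let $g_p\in\mathbb R^\omega\times\mathbb R^\alpha$ consist of the columns of $\Lambda$ and $\Delta$ belonging to $p$. The graph of $V$ is the zonotope
$$Z=\operatorname{gph}V=\sum_p\,[0,c_p]\,g_p .$$
Multiplying all capacities by $1+\varepsilon$ turns $Z$ into $(1+\varepsilon)Z$.

A *formulation* of a polyhedron $U$ is a system of linear equations and inequalities whose solution set is mapped onto $U$ by an affine map. Its *size* is the number of inequalities, and the least size is denoted by $\operatorname{xc}(U)$. This number does not increase under affine maps or intersections with affine subspaces, and in particular when passing to a face.

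**Definition 2.1.** *Let $\varepsilon\ge0$. A formulation of $U$ is an $\varepsilon$-formulation of the network if*
$$Z\subseteq U\subseteq(1+\varepsilon)Z,$$
*and a weak $\varepsilon$-formulation if $Z\subseteq U\subseteq(1+\varepsilon)Z+(\{0\}\times\mathbb R^\alpha_+)$.*

The weak notion tolerates superfluous link flow, which cannot lower the objective of (1). The usual node-link model of an uncapacitated network with cycles is exact only in this sense. Our construction gives $\varepsilon$-formulations, while our lower bounds hold even for weak ones.

**Example 1.** Take $m$ pairs of parallel links in series and give all $2^m$ routes unit capacity. Each link lies on $2^{m-1}$ routes, which suggests the node-link model with $v_a\le2^{m-1}$. But this model admits the flow of value $2^{m-1}$ along a single route, so it is an $\varepsilon$-formulation only if $1+\varepsilon\ge2^{m-1}$.

The following results are used only in Section 4. All constants in $O(\cdot)$ and $\Omega(\cdot)$ in Sections 2 to 4 are absolute.

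**Theorem 2.2.**

(a) [11] *There are graphs with $n$ nodes and bounded degree whose independent set polytopes satisfy $\operatorname{xc}\ge2^{\Omega(n/\log n)}$.*

(b) [14] *Let $X,Y\subseteq\{0,1\}^k$ with $\langle\zeta,\xi\rangle\ne1$ for all $(\zeta,\xi)\in X\times Y$. Then $X\times Y$ contains at most $2^k$ of the $3^k$ pairs with $\langle\zeta,\xi\rangle=0$.*

(c) [5], building on [18]. *Let $n$ be even and let $\mathcal M_n$ be the convex hull of the matchings of the complete graph on $n$ nodes. Every polytope between $\mathcal M_n$ and $(1+\frac1{2n})\mathcal M_n$ satisfies $\operatorname{xc}\ge2^{\Omega(n)}$.*

## 3 Route flows versus link flows

In this section we make the following assumption.

**(A)** For each $w$, the set $\mathcal P_w$ consists of all paths joining the pair $w$ in an acyclic subnetwork $\mathcal G_w$, and $c_p=\prod_{a\in p}\gamma_{wa}$ for $p\in\mathcal P_w$, with given numbers $\gamma_{wa}>0$.

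A common capacity for the routes of $w$ is obtained by assigning it to the links leaving the origin and taking all other factors equal to $1$. Let $h$ be the largest number of links of a route, and put
$$R=\max_w\ \frac{\sum_{p\in\mathcal P_w}c_p}{\min_{p\in\mathcal P_w}c_p}.$$
For common capacities, $R=\max_w|\mathcal P_w|\le2^\alpha$.

### 3.1 The reformulation

Fix $\varepsilon\in(0,1]$ and $B\ge1$. Only $B=1$ is needed before Theorem 3.6. Let $\lambda=1+\varepsilon/(2h)$, and let $K$ be the least nonnegative integer with $\lambda^K\ge BR$. Since $\lambda^h\le e^{\varepsilon/2}$ and $\ln\lambda\ge\varepsilon/(3h)$, we have
$$\lambda^h\le1+\varepsilon,\qquad K\le1+3h\varepsilon^{-1}\ln(BR).\tag{2}$$

We describe the system for one pair $w$, with origin $o$ and destination $z$, and drop the index $w$. We may assume that every node and link of $\mathcal G_w$ lies on a route. Define
$$C_z=1,\qquad C_i=\sum_{a=(i,j)}\gamma_aC_j\quad(i\ne z),\qquad \mu_a=\frac{\gamma_aC_j}{C_i}\quad\text{for }a=(i,j).$$
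Then $C_o$ is the total capacity of the routes and $0<\mu_a\le1$. For a path $\tau$, let $|\tau|$ be its number of links and $\mu(\tau)=\prod_{a\in\tau}\mu_a$. The product telescopes along a route, and every path ending in $z$ is the final part of a route. Hence
$$\mu(p)=c_p/C_o\ \text{ for every route }p,\qquad \mu(\tau)\ge1/R\ \text{ for every path $\tau$ ending in }z.\tag{3}$$

Consider the users who have followed the same initial path. They share the routes which continue this path, and we record only the capacity per user of these routes, rounded down to a power $\lambda^k$. We call $k$ their *level*. Users who reach a node at the same level are merged, whatever path they came by.

The variables are the flow $x_{ik}$ through node $i$ at level $k$ and the flow $y_{akl}\ge0$ which enters link $a$ at level $k$ and leaves it at level $l$, where $k,l\in\{0,\dots,K\}$. The constraints are
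$$x_{ik}=\sum_{a\text{ leaving }i}\ \sum_l y_{akl}\quad(i\ne z),\qquad x_{jl}=\sum_{a\text{ entering }j}\ \sum_k y_{akl}\quad(j\ne o),\tag{4}$$
$$\sum_l\lambda^l y_{akl}\le\lambda^{k+1}\mu_a\,x_{ik}\qquad\text{for }a=(i,j)\text{ and }k<K,\tag{5}$$
$$\sum_kx_{ok}=d_w,\qquad\sum_k\lambda^kx_{ok}\le C_o.\tag{6}$$
The flow of the pair on link $a$ is $\sum_{k,l}y_{akl}$.

**Lemma 3.1.** *Let $0\le q\le c$ be a route flow of value $d_w$ on $\mathcal P_w$. Then (4)–(6) has a solution with the same link flows. In this solution, $x_{zm}$ is the total flow on the used routes $p$ for which $m$ is the largest integer in $\{0,\dots,K\}$ with $\lambda^mq_p\le c_p$.*

*Proof.* For a path $\sigma$ starting in $o$, possibly without links, let $q(\sigma)$ and $c(\sigma)$ be the total flow and the total capacity of the routes beginning with $\sigma$. If $\sigma$ ends in $i$, then $c(\sigma)=C_i\prod_{a\in\sigma}\gamma_a$. Hence $c(\sigma a)=\mu_ac(\sigma)$ for every link $a$ leaving $i$.

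From now on we consider only paths with $q(\sigma)>0$. Let $k(\sigma)$ be the largest $k\in\{0,\dots,K\}$ with $\lambda^kq(\sigma)\le c(\sigma)$. It exists because $q\le c$. Let $x_{ik}$ be the sum of $q(\sigma)$ over the paths $\sigma$ ending in $i$ with $k(\sigma)=k$. Let $y_{akl}$ be the sum of $q(\sigma a)$ over the paths $\sigma a$ with $k(\sigma)=k$ and $k(\sigma a)=l$.

Equations (4) hold because $q(\sigma)=\sum_aq(\sigma a)$ unless $\sigma$ ends in $z$. The path without links gives (6). Finally, let $a=(i,j)$ and $k<K$. Summing over the paths $\sigma$ ending in $i$ with $k(\sigma)=k$, we get
$$\sum_l\lambda^ly_{akl}\le\sum_\sigma c(\sigma a)=\mu_a\sum_\sigma c(\sigma)\le\mu_a\lambda^{k+1}\sum_\sigma q(\sigma),$$
where the last step uses the maximality of $k(\sigma)$. This is (5). □

The converse states that merging does not overload any route by more than the tolerance. Put $b_m=\min\{\lambda^m,B\}\ge1$.

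**Lemma 3.2.** *For every solution of (4)–(6) there are numbers $q_{pm}\ge0$, $p\in\mathcal P_w$, $0\le m\le K$, such that $q_p=\sum_mq_{pm}$ is a route flow of value $d_w$ with the same link flows, $\sum_pq_{pm}=x_{zm}$, and*
$$\sum_mb_m\,q_{pm}\le(1+\varepsilon)c_p\qquad\text{for all }p\in\mathcal P_w.\tag{7}$$

*Proof.* Consider the Markov chain on the pairs $(i,k)$ with $x_{ik}>0$ which stops when $i=z$, and otherwise moves along $a=(i,j)$ to $(j,l)$ with probability $y_{akl}/x_{ik}$. It is well defined by (4). For a path $\tau$ from $i$ to $z$, let $P_{ik}(\tau,m)$ be the probability that the chain started in $(i,k)$ follows $\tau$ and stops in $(z,m)$. Terms with zero flow are omitted from the sums below. Set
$$q_{pm}=\sum_kx_{ok}P_{ok}(p,m).$$
If the mass $x_{ok}$ starts in each state $(o,k)$, then (4) and induction along a topological order show that the mass $x_{ik}$ visits $(i,k)$ and that the mass $y_{akl}$ makes the corresponding move. This proves all assertions except (7).

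We claim that
$$\sum_mb_mP_{ik}(\tau,m)\le\lambda^{k+|\tau|}\mu(\tau),\tag{8}$$
and argue by induction on $|\tau|$. For $|\tau|=0$ the claim reads $b_k\le\lambda^k$. For $k=K$, the left hand side is at most $B\le\lambda^K/R\le\lambda^K\mu(\tau)$ by (3). In the remaining case, write $\tau=a\tau'$ with $a=(i,j)$. The induction hypothesis and (5) give
$$\sum_mb_mP_{ik}(\tau,m)=\sum_l\frac{y_{akl}}{x_{ik}}\sum_mb_mP_{jl}(\tau',m)\le\lambda^{|\tau'|}\mu(\tau')\sum_l\frac{\lambda^ly_{akl}}{x_{ik}}\le\lambda^{k+|\tau|}\mu(\tau).$$
This proves (8). Combining it with (6), (3) and (2), we obtain
$$\sum_mb_mq_{pm}\le\lambda^h\mu(p)\sum_k\lambda^kx_{ok}\le(1+\varepsilon)c_p.\qquad\square$$

We now impose (4)–(6) for every O-D pair and let $v_a$ be the sum of their flows on link $a$. The set of pairs $(d,v)$ obtained in this way with $B=1$ is denoted by $U_\varepsilon$.

**Theorem 3.3.** *Assume (A) and let $0<\varepsilon\le1$. Then*
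$$Z\subseteq U_\varepsilon\subseteq(1+\varepsilon)Z,$$
*and $Z$ and $U_\varepsilon$ admit the same demands. The formulation has size at most*
$$2\omega\alpha\left(2+3h\varepsilon^{-1}\ln R\right)^2,\tag{9}$$
*and its numbers of variables and equations are at most of the same order. If the routes of each pair have a common capacity, the size is $O(\omega\alpha^5\varepsilon^{-2})$, independently of these capacities.*

*Proof.* Lemma 3.1 gives the first inclusion and Lemma 3.2 the second. By (6), $0\le d_w\le\sum_{p\in\mathcal P_w}c_p$, and these inequalities describe $\operatorname{dom}V$. Each pair contributes at most $\alpha(K+1)^2$ sign constraints and $\alpha K+1$ further inequalities, so (9) follows from (2). It also contributes $O(\alpha(K+1)^2)$ variables and $O(\alpha(K+1))$ equations. For common capacities, $h\le\alpha$ and $\ln R\le\alpha$. □

**Remark 3.4.** Selecting a few routes and adjusting their capacities cannot achieve this. Any set between $Z$ and $(1+\varepsilon)Z$ generates the same cone as $Z$, and every $g_p$ spans an extreme ray of that cone, so no route could be left out.

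The theorem extends to the case where each route has the capacity of its narrowest link, $c_p=\min_{a\in p}\kappa_a$. Let $\kappa^1<\dots<\kappa^J$ be the distinct values of the $\kappa_a>0$ and $\kappa^0=0$. Then $Z$ is the sum of $J\le\alpha$ zonotopes, the $j$-th of which gives the common capacity $\kappa^j-\kappa^{j-1}$ to the routes using only links with $\kappa_a\ge\kappa^j$. The sum of their $\varepsilon$-formulations is an $\varepsilon$-formulation for $Z$.

### 3.2 Optimization over the route flows

A given demand and link flow usually come from many route flows. The system above allows us to optimize over them without listing the routes. We first consider the least load factor,
$$\theta^*(d,v)=\min\Big\{\max_p\,q_p/c_p\ \Big|\ q\ge0,\ \Lambda q=d,\ \Delta q=v\Big\}.$$

**Corollary 3.5.** *Assume (A), with rational data. In deterministic time polynomial in the input length and $1/\varepsilon$, one can decide whether the set in this minimum is nonempty and, if so, find Markov chains generating a route flow $q$ with $\Lambda q=d$, $\Delta q=v$ and $q\le(1+\varepsilon)\theta^*(d,v)\,c$.*

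*Proof.* Replace $C_o$ in (6) by $\theta C_o$ for every pair, fix $(d,v)$ and minimize $\theta$. Since $\ln R$ is polynomial in the input length, this linear program has polynomial encoding length. By homogeneity, a value $\theta\ge0$ is feasible exactly if $(d,v)\in\theta U_\varepsilon$. By Theorem 3.3, the program is therefore feasible exactly if the set in question is nonempty, and its value is then at most $\theta^*(d,v)$. Lemma 3.2, after scaling, supplies the chains. □

Next we consider convex costs of the route flows. Let $H:[0,\infty)\to\mathbb R$ be convex with $H(0)=0$. Then $\chi(\theta)=H(\theta)/\theta$ is nondecreasing on $(0,\infty)$, and $\sum_pc_pH(q_p/c_p)=\sum_pq_p\chi(q_p/c_p)$, with unused routes omitted. We approximate this cost by the linear function
$$J(x)=\sum_w\sum_m\chi(1/b_m)\,x^w_{zm},$$
where $x^w_{zm}$ is the flow of the pair $w$ which reaches its destination at level $m$.

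**Theorem 3.6.** *Assume (A), and let $0<\varepsilon\le1$ and $B\ge1$.*

(i) *For every $q\in Q(d)$, the systems (4)–(6) have a solution with link flow $\Delta q$ and*
$$J(x)\le\sum_pq_p\,\chi\big(\max\{(1+\varepsilon)q_p/c_p,\ 1/B\}\big).$$

(ii) *For every solution there is a route flow $0\le q\le(1+\varepsilon)c$ with the same demand and link flow and*
$$\sum_pq_p\,\chi\Big(\frac{q_p}{(1+\varepsilon)c_p}\Big)\le J(x).$$

*Proof.* For (i), take the solution of Lemma 3.1 and let the route $p$ end at level $m$. If $m<K$, then $\lambda^{-m}<\lambda q_p/c_p\le(1+\varepsilon)q_p/c_p$. If $m=K$, then $\lambda^{-m}\le1/B$. Since $1/b_m=\max\{\lambda^{-m},1/B\}$ and $\chi$ is nondecreasing, (i) follows.

For (ii), take the numbers $q_{pm}$ of Lemma 3.2 and put $c'_p=(1+\varepsilon)c_p$. By (7), the weights $s_m=b_mq_{pm}/c'_p$ have sum at most $1$, and $q_p/c'_p=\sum_ms_m/b_m$. Convexity and $H(0)=0$ give
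$$c'_pH(q_p/c'_p)\le c'_p\sum_ms_mH(1/b_m)=\sum_mq_{pm}\chi(1/b_m).$$
Summation over $p$ completes the proof. □

By (2), the size depends on $B$ only through $\ln B$, so the threshold $1/B$ may be exponentially small.

**Example 2.** Let $H(\theta)=\theta^2$, $d>0$ and $v\in V(d)$. Choose $B$ such that $\varepsilon Bd_w\ge\sum_{p\in\mathcal P_w}c_p$ for all $w$. The Cauchy–Schwarz inequality gives $d_w/B\le\varepsilon\sum_{p\in\mathcal P_w}q_p^2/c_p$, so the bound in (i) is at most $(1+2\varepsilon)\sum_pq_p^2/c_p$. Minimizing $J$ for fixed $(d,v)$ thus yields a decomposition $q\le(1+\varepsilon)c$ of $v$ for which $\sum_pq_p^2/c_p$ is at most $(1+\varepsilon)(1+2\varepsilon)$ times its minimum over the decompositions in $Q(d)$.

## 4 Lower bounds

We now examine the tolerance, the dependence on $1/\varepsilon$ and the acyclicity in Theorem 3.3. We start with a reduction.

**Lemma 4.1.** *Let $\mathcal G'$ be an acyclic subnetwork all of whose paths joining the pair $w$ belong to $\mathcal P_w$. Every weak $\varepsilon$-formulation of the network yields an $\varepsilon$-formulation, of no larger size, of $\mathcal G'$ with the single pair $w$ and the same capacities.*

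*Proof.* Add equations stating that the other demands vanish, that $v$ vanishes outside $\mathcal G'$, and that $v$ satisfies flow conservation for the demand $d_w$. They hold on the zonotope of $\mathcal G'$. If $(d,v)$ satisfies the enlarged system, then $v\ge\Delta q$ for some $0\le q\le(1+\varepsilon)c$ with $\Lambda q=d$. This $q$ uses only routes of $w$ in $\mathcal G'$. Hence $v-\Delta q$ is a nonnegative circulation in an acyclic network, and so it vanishes. □

### 4.1 Exact formulations

A *detour* of a path is another path which leaves it and rejoins it later, with no other node or link in common with it. An *$m$-chain* is a path from $o$ to $z$ together with $m$ detours which have disjoint interiors and bypass link-disjoint parts of the path. An $m$-chain contains exactly $2^m$ paths from $o$ to $z$.

**Lemma 4.2.** *An acyclic network with at most $\alpha$ links and $\pi\ge1$ paths from $o$ to $z$ contains an $m$-chain with $m=\lceil\ln\pi/\ln(\alpha+1)\rceil$.*

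*Proof.* Call a path rigid if it is the only path between its ends. Paths without links are rigid. Given a path from $o$ to $z$, take its longest rigid initial part, mark the next link if there is one, and start again at the head of that link. The path is determined by its sequence of marked links. If $m'$ is the largest number of marks on a path, then $\pi\le(\alpha+1)^{m'}$, so $m'\ge m$.

Take a path with $m'$ marks. Each marked link, together with the rigid part preceding it, forms a stretch which is not rigid and hence has a detour. In a topological order, the interior nodes of this detour lie strictly between the ends of the stretch. They therefore avoid the rest of the path and the detours of the other stretches. Keeping $m$ of the detours gives the result. □

The next proof represents a hard polytope by the binary solutions of a linear equation, a device used for the knapsack polytope by Pokutta and Van Vyve [17].

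**Theorem 4.3.** *Suppose that an acyclic subnetwork has $\pi$ paths joining the pair $w$, all of which belong to $\mathcal P_w$. Let $m=\lceil\ln\pi/\ln(\alpha+1)\rceil$, or let $m$ be any number for which this subnetwork contains an $m$-chain. Then, whatever the positive capacities, every weak $0$-formulation has size at least $2^{\Omega(m/\log m)}$ as $m\to\infty$.*

*Proof.* By Lemmas 4.1 and 4.2, it suffices to bound $\operatorname{xc}(Z)$ for an $m$-chain. Let $\xi_i(v)$ be the flow on the first link of the $i$-th detour. The linear map $\xi$ identifies the routes with the points of $\{0,1\}^m$.

Consider a nonempty set $S=\{\xi\in\{0,1\}^m\mid A\xi=b\}$. Choose a vector $u$ which is orthogonal to none of the finitely many nonzero vectors $A\xi-b$ with $\xi\in\{0,1\}^m$. The linear function $E(d,v)=\langle u,A\xi(v)-d\,b\rangle$ vanishes at $g_p$ exactly if $p\in S$. The face of $Z$ on which $E$ is maximal is therefore
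$$g^++\sum_{p\in S}[0,c_p]\,g_p,\qquad\text{where } g^+=\sum_{p:\,E(g_p)>0}c_pg_p.$$
Let $\delta=\min_pc_p$. Intersect this face with the hyperplane on which the demand exceeds that of $g^+$ by $\delta$. The upper bounds $c_p$ are redundant there, so the intersection is $g^++\delta\operatorname{co}\{g_p\mid p\in S\}$. Consequently $\operatorname{xc}(Z)\ge\operatorname{xc}(\operatorname{co}S)$.

Now take a graph from Theorem 2.2(a) with $n=\Omega(m)$ nodes and at most $m$ nodes and edges together. Assign a coordinate to each node and each edge, impose $\xi_i+\xi_j+\xi_{ij}=1$ for every edge $ij$, and set unused coordinates to zero. Then $\operatorname{co}S$ projects onto the independent set polytope, and the bound follows. □

**Example 3.** Consider a square grid of $N\times N$ blocks with links directed north and east. Let the routes be all paths from the southwest to the northeast corner, with a common capacity. The blocks on the diagonal form an $N$-chain. Thus an exact formulation has size at least $2^{\Omega(N/\log N)}$, whereas (9) gives an $\varepsilon$-formulation of size $O(N^6\varepsilon^{-2})$.

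### 4.2 Dependence on the tolerance

Here we use a perturbed unique disjointness matrix, as Braun, Fiorini, Pokutta and Steurer [4] did for other approximate formulations.

**Theorem 4.4.** *Let $n,s\ge1$ be integers. Consider $s^2$ sections in series, each consisting of $4^n$ parallel links, and let all paths through them be routes of unit capacity. If $\varepsilon\le2^{-11ns^2}$, every weak $\varepsilon$-formulation has size at least $(3/2)^{ns}-1$.*

*Proof.* Put $k=ns$, and let $\pi=2^{2ns^2}$ be the number of routes. Index the sections by the pairs $(i,j)\in\{1,\dots,s\}^2$, and label the links of each section by the elements of $\{0,1\}^n\times\{0,1\}^n$. A route is a choice of labels $(u_{ij},u'_{ij})$. We split vectors $\xi\in\{0,1\}^k$ into blocks $\xi^1,\dots,\xi^s$ of length $n$, and let $p(\xi)$ be the route with labels $(\xi^i,\xi^j)$.

A function of the route which is a constant plus a sum of terms, each depending on one section, is the value at $g_p$ of a linear function of $(d,v)$. We use two such functions. Let $e_1(p),\dots,e_{2ns^2}(p)\in\{-1,0,1\}$ be the coordinates of all differences $u_{ij}-u_{ii}$ and $u'_{ij}-u_{jj}$. For $\zeta\in\{0,1\}^k$, put
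$$E(g_p)=\sum_l2^{l-1}e_l(p),\qquad S_\zeta(g_p)=1-2\sum_i\langle\zeta^i,u_{ii}\rangle+\sum_{i,j}\langle\zeta^i,u_{ij}\rangle\langle\zeta^j,u'_{ij}\rangle.$$
The number $E(g_p)$ is an integer of modulus at most $\pi-1$. Its last nonzero term dominates the others, so it vanishes exactly on the routes $p(\xi)$. Moreover,
$$|S_\zeta(g_p)|\le(k+1)^2\le4^k,\qquad S_\zeta(g_{p(\xi)})=(1-\langle\zeta,\xi\rangle)^2.$$

The function $L_\zeta=4^kE-S_\zeta$ is thus nonnegative at $g_p$ if $E(g_p)>0$, and nonpositive otherwise. For every $\zeta$, its maximum over $Z$ is attained at the same point $g^+=\sum_{p:\,E(g_p)>0}g_p$, and $0\le L_\zeta(g^+)\le4^k\pi^2$. Hence
$$0\le\varepsilon L_\zeta(g^+)\le2^{2k-7ns^2}\le32^{-k}.\tag{10}$$

By Lemma 4.1, it suffices to consider a formulation of a set $U$ with $Z\subseteq U\subseteq(1+\varepsilon)Z$. Let its size be $r-1$. The inequality $L_\zeta\le(1+\varepsilon)L_\zeta(g^+)$ is valid on $U$, and its slack at the point $g^++g_{p(\xi)}\in Z$ is
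$$N(\zeta,\xi)=\varepsilon L_\zeta(g^+)+(1-\langle\zeta,\xi\rangle)^2\le4^k.\tag{11}$$
By the Farkas lemma, the slack of a valid inequality is a nonnegative constant plus a nonnegative combination of the slacks of the $r-1$ inequalities of the formulation. Choosing a solution of the formulation above each point $g^++g_{p(\xi)}$, we obtain
$$N(\zeta,\xi)=\sum_{l=1}^rX_l(\zeta)Y_l(\xi)\qquad\text{with }X_l,Y_l\ge0.$$
After discarding zero terms and rescaling the two factors of each term to have equal maxima, (11) gives $X_l,Y_l\le2^k$.

Consider the rectangles
$$\mathcal R_l=\{(\zeta,\xi)\mid X_l(\zeta)\ge2^{-k}/r,\ Y_l(\xi)\ge2^{-k}/r\}.$$
If $\langle\zeta,\xi\rangle=0$, then $N(\zeta,\xi)\ge1$. Some term is then at least $1/r$, so $(\zeta,\xi)$ lies in some $\mathcal R_l$.

Suppose that $r<(3/2)^k$. On each rectangle we have $N\ge4^{-k}r^{-2}>9^{-k}$. By (10) and (11), no rectangle contains a pair with $\langle\zeta,\xi\rangle=1$. Theorem 2.2(b) now gives $3^k\le r2^k$, a contradiction. □

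**Corollary 4.5.** *Let $\kappa\ge1$ be an integer. Suppose that every series-parallel network with one O-D pair, all paths as routes and unit capacities has weak $\varepsilon$-formulations of size at most $C\alpha^\kappa\varepsilon^{-\beta}$ for all $\varepsilon\in(0,1]$. Then $\beta\ge1/(352\kappa)$.*

*Proof.* Apply Theorem 4.4 with $\alpha=s^24^n$ and $\varepsilon=2^{-11ns^2}$. Taking logarithms, dividing by $n$ and letting $n\to\infty$ gives
$$s/2\le s\log_2(3/2)\le2\kappa+11\beta s^2.$$
Now take $s=8\kappa$. □

### 4.3 Networks with cycles

The following network combines the reduction of matchings to tours in [20] with the multiplication of paths used by Jerrum, Valiant and Vazirani [13].

**Theorem 4.6.** *For large even $n$ there is a network with $O(n^3)$ links and one O-D pair, with all simple paths as routes and unit capacities, such that every weak $\varepsilon$-formulation with $1+\varepsilon\le2^{n^2}$ has size at least $2^{\Omega(n)}$.*

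*Proof.* We first form a skeleton with nodes $o$, $z$ and $i,i'$ for $1\le i\le n$. Its links are $(o,i')$ and $(i',z)$, the links $(i,j)$ and $(i',j')$ for $i\ne j$, and the *rungs* $(i,i')$ and $(i',i)$. The network is obtained by replacing each rung by $M=2n^2$ pairs of parallel links in series.

The skeleton has at most $(2n+1)^{2n}$ simple paths from $o$ to $z$. Such a path has at most $n$ rungs, and one with $l$ rungs corresponds to $2^{Ml}$ routes. If $l=n$, then at every unprimed node exactly one of the two links of the path is a rung. The links of the path between unprimed nodes then form a perfect matching. Every perfect matching $\{i_1,i_2\},\{i_3,i_4\},\dots$ arises in this way, from the path $o,i_1',i_1,i_2,i_2',i_3',i_3,\dots,z$.

Let $U$ be the set described by a weak $\varepsilon$-formulation, and fix $d=2^{Mn}$. Let $X$ be the set of vectors $x$ with coordinates
$$x_{\{i,j\}}=(v_{(i,j)}+v_{(j,i)})/d,$$
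where $(d,v)\in U$, which satisfy $\sum_ex_e=n/2$. Saturating the routes that correspond to one skeleton path with $n$ rungs shows that $X$ contains every perfect matching.

Conversely, let $x\in X$ come from $v\ge\Delta q$, where $0\le q\le1+\varepsilon$ and $q$ has value $d$. For large $n$, the routes with fewer than $n$ rungs carry a fraction
$$\delta\le(1+\varepsilon)(2n+1)^{2n}2^{-M}\le n^{-2}$$
of the demand. Hence $x=(1-\delta)x'+x''$, where $x'$ is a convex combination of perfect matchings, $x''\ge0$ and $\sum_ex''_e=\delta n/2$. Single edges are matchings, so $x''\in(\delta n/2)\mathcal M_n$. Therefore $x\in(1+\frac1{2n})\mathcal M_n$.

Every matching extends to a perfect one, so the set $\{y\mid0\le y\le x\text{ for some }x\in X\}$ lies between $\mathcal M_n$ and $(1+\frac1{2n})\mathcal M_n$. It has a formulation with only $n(n-1)$ inequalities more than the given one. Theorem 2.2(c) completes the proof. □

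## 5 Application to the DAP

For a set $D\subseteq\operatorname{dom}V$ of admissible demands and an error measure $F$, the DAP is to
$$\text{minimize }F(d,v)\quad\text{subject to } d\in D,\ v\in\Psi(d).\tag{12}$$
We assume (A) and replace $V(d)$ in (1) by $V_\varepsilon(d)=\{v\mid(d,v)\in U_\varepsilon\}$. Let $\varphi_\varepsilon(d)$ be the resulting optimal value.

Collecting all variables of the systems (4)–(6) in a vector $u$, we can write these systems as $Eu=Gd$, $Au\le b$, with link flow $v=Nu$. The KKT reformulation of the modified bilevel program is to
$$\begin{array}{l}\text{minimize } F(d,Nu)\\[2pt] \text{subject to }\left\{\begin{array}{l} d\in D,\quad Eu=Gd,\quad Au\le b,\\ N^\top t(Nu)+E^\top\eta+A^\top\beta=0,\\ \beta\ge0,\quad\beta^\top(Au-b)=0.\end{array}\right.\end{array}\tag{13}$$
None of its variables is indexed by routes, and the number of complementarity pairs is at most (9).

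Let $\bar d$ be an upper bound for $\|d\|_1$ on $D$, and put
$$\bar t_a=\max_{0\le s\le\bar d}t_a(s),\qquad T=\max_p\sum_{a\in p}\bar t_a.$$
Thus $T$ bounds the cost of a single trip.

**Theorem 5.1.** *Assume (A), let $0<\varepsilon\le1$, and let the link costs be continuous and positive.*

(i) *For all $d\in D$, we have $0\le\varphi(d)-\varphi_\varepsilon(d)\le\varepsilon T\bar d$.*

(ii) *Assume also that $t_a(s)-t_a(s')\ge\nu(s-s')$ for all $a$ and all $s\ge s'\ge0$, with some $\nu>0$. For $d\in D$, the minimizers $v(d)$ and $v_\varepsilon(d)$ of $f$ on $V(d)$ and $V_\varepsilon(d)$ are unique, and*
$$\|v(d)-v_\varepsilon(d)\|_2\le\sqrt{2\varepsilon T\bar d/\nu}.$$

(iii) *Assume further that $F(d,\cdot)$ is Lipschitz continuous with constant $L$ in the Euclidean norm for all $d\in D$. Then the demand $d_\varepsilon$ of any global solution of (13) satisfies*
$$F(d_\varepsilon,v(d_\varepsilon))\le\inf_{d\in D}F(d,v(d))+2L\sqrt{2\varepsilon T\bar d/\nu}.$$

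*Proof.* The first inequality in (i) follows from $V(d)\subseteq V_\varepsilon(d)$. For the second, let $v\in V_\varepsilon(d)$, and write $v=\Delta q$ with $\Lambda q=d$ and $0\le q\le(1+\varepsilon)c$. The flow $q/(1+\varepsilon)$ respects the capacities and serves the demand $d/(1+\varepsilon)$. Since $d\in\operatorname{dom}V$, the remaining capacities suffice for the missing demand. So there is $r\ge0$ with $q/(1+\varepsilon)+r\in Q(d)$ and $\sum_pr_p\le\varepsilon\bar d$. All link flows involved lie in $[0,\bar d]$, and $f$ is nondecreasing. Hence
$$\varphi(d)\le f\Big(\frac v{1+\varepsilon}\Big)+\sum_a\bar t_a(\Delta r)_a\le f(v)+\varepsilon T\bar d,$$
which proves (i).

In (ii), the function $f$ is strongly convex with modulus $\nu$, which gives uniqueness. Since $v(d)$ belongs to the convex set $V_\varepsilon(d)$,
$$\frac\nu2\|v(d)-v_\varepsilon(d)\|_2^2\le\varphi(d)-\varphi_\varepsilon(d),$$
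and (i) applies.

For (iii), the modified lower level problem has a convex differentiable objective and linear constraints, so its KKT conditions are necessary and sufficient. The pairs $(d,Nu)$ feasible in (13) are therefore exactly the pairs $(d,v_\varepsilon(d))$ with $d\in D$. Thus $d_\varepsilon$ minimizes $F(d,v_\varepsilon(d))$ on $D$. By (ii), this function differs from $F(d,v(d))$ by at most $L\sqrt{2\varepsilon T\bar d/\nu}$, and the result follows. □

These estimates do not involve the number of routes, and they remain valid when the demand exhausts the capacities. They concern global solutions only. Problem (13) is still nonconvex, and local solutions of a KKT reformulation need not be local solutions of the bilevel program [7]. We also leave open the best exponent of $1/\varepsilon$ among formulations of size polynomial in the network. For common capacities and acyclic route sets, Theorem 3.3 attains the exponent $2$, and Corollary 4.5 excludes a subpolynomial dependence.

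## References

[1] T. Akamatsu, Decomposition of path choice entropy in general transport networks, Transportation Science, Vol. 31, No. 4, 349-362, 1997.

[2] M. Beckmann, C.B. McGuire and C.B. Winsten, Studies in the economics of transportation, Yale University Press, New Haven, 1956.

[3] J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, Acta Mathematica, Vol. 162, 73-141, 1989.

[4] G. Braun, S. Fiorini, S. Pokutta and D. Steurer, Approximation limits of linear programs (beyond hierarchies), Mathematics of Operations Research, Vol. 40, No. 3, 756-772, 2015.

[5] G. Braun and S. Pokutta, The matching polytope does not admit fully-polynomial size relaxation schemes, Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms, 837-846, 2015.

[6] Y. Cai, C. Daskalakis and S.M. Weinberg, Optimal multi-dimensional mechanism design: Reducing revenue to welfare maximization, Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science, 130-139, 2012.

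[7] S. Dempe and J. Dutta, Is bilevel programming a special case of a mathematical program with complementarity constraints?, Mathematical Programming, Vol. 131, 37-48, 2012.

[8] S. Dempe and A.B. Zemkoho, The bilevel programming problem: reformulations, constraint qualifications and optimality conditions, Mathematical Programming, Vol. 138, 447-473, 2013.

[9] R.B. Dial, A probabilistic multipath traffic assignment model which obviates path enumeration, Transportation Research, Vol. 5, 83-111, 1971.

[10] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, Journal of the ACM, Vol. 62, No. 2, 2015.

[11] M. Göös, R. Jain and T. Watson, Extension complexity of independent set polytopes, SIAM Journal on Computing, Vol. 47, No. 1, 241-269, 2018.

[12] P. Gopalan, N. Nisan and T. Roughgarden, Public projects, Boolean functions, and the borders of Border's theorem, ACM Transactions on Economics and Computation, Vol. 6, Nos. 3-4, 2018.

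[13] M.R. Jerrum, L.G. Valiant and V.V. Vazirani, Random generation of combinatorial structures from a uniform distribution, Theoretical Computer Science, Vol. 43, 169-188, 1986.

[14] V. Kaibel and S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, Discrete and Computational Geometry, Vol. 53, 397-401, 2015.

[15] R.K. Martin, R.L. Rardin and B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Operations Research, Vol. 38, No. 1, 127-138, 1990.

[16] M. Mihalák, R. Šrámek and P. Widmayer, Approximately counting approximately-shortest paths in directed acyclic graphs, Theory of Computing Systems, Vol. 58, 45-59, 2016.

[17] S. Pokutta and M. Van Vyve, A note on the extension complexity of the knapsack polytope, Operations Research Letters, Vol. 41, No. 4, 347-350, 2013.

[18] T. Rothvoss, The matching polytope has exponential extension complexity, Journal of the ACM, Vol. 64, No. 6, 2017.

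[19] D. Štefankovič, S. Vempala and E. Vigoda, A deterministic polynomial-time approximation scheme for counting knapsack solutions, SIAM Journal on Computing, Vol. 41, No. 2, 356-366, 2012.

[20] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences, Vol. 43, 441-466, 1991.
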